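\documentclass[runningheads]{llncs}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[english]{babel}
\usepackage{hyperref}

\begin{document}

\title{Parameter-free algorithms for variational inequalities with relatively strongly monotone operators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Parameter-free algorithms for variational inequalities}
\institute{}

\maketitle
\begin{abstract}
We propose a modification of the Mirror Prox method for variational inequalities with relatively smooth and relatively strongly monotone operators. Without knowing either of the two constants, it attains the optimal linear rate and the optimal dependence on the inexactness, in any Bregman geometry. A restarted version does not need the level of inexactness either.
\end{abstract}

\section*{Introduction}
A restarted Mirror Prox method for variational inequalities with $L$-relatively smooth, $\mu$-relatively strongly monotone and $\delta$-inexact operators was proposed in \cite{Titov}, see also \cite{STMA}. The main theorem of \cite{Titov} states the accuracy $\varepsilon+\frac{\delta}{\mu}\bigl(1+\frac{2\Omega L}{\mu}\bigr)$ after $\frac{2L\Omega}{\mu}\log_2\frac{R_0^2}{\varepsilon}$ iterations, where $\Omega$ depends on the prox-setup and $R_0$ bounds the initial distance. The best estimates known to us \cite{CST,Ablaev} contain no $\Omega$ and have the error term $\delta/\mu$. All these methods, as well as their recent extension \cite{VB}, take $\mu$ as an input. In the Euclidean case this is unnecessary \cite{Tseng95,MT,Shehu}, and step sizes free of $\mu$ are also used in the Bregman method of \cite{TU}. These works, however, rely on Lipschitz continuity in a norm, whereas a general Bregman divergence is not symmetric and has no triangle inequality.

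We show that $\mu$ is not needed in any Bregman geometry. Our main result, Theorem~\ref{thm:main}, gives the accuracy $\varepsilon+24\delta/\mu$ after $O\bigl(\frac L\mu\log\frac{R_0^2}{\varepsilon}\bigr)$ iterations of a method which uses none of $\mu$, $L$, $\Omega$, $R_0$, $\varepsilon$. Both estimates are optimal up to absolute constants. Given $R_0$ and $\varepsilon$, a restarted version has estimates of the same order when $\mu$, $L$ and $\delta$ are all unknown (Theorem~\ref{thm:restart}). Finally, for large $L/\mu$ even the leading constant of \cite{CST} can be approached without knowing $\mu$ and $L$ (Theorem~\ref{thm:single}).

Throughout, $E$ is a finite-dimensional space with a norm $\|\cdot\|$, its dual is $E^*$ with the norm $\|\cdot\|_*$, and $X\subset E$ is closed and convex. The operator $g:X\to E^*$ is accessible through an oracle $G=g_\delta:X\to E^*$. For some $\delta\geq0$, $L\geq\mu>0$ and all $x,y,z\in X$ we assume the conditions of \cite{Titov}, with the divergence $V$ defined below.
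\begin{enumerate}
\item Inexactness
\begin{equation}\label{eq1}
\langle g(y),x-y\rangle\leq\langle G(y),x-y\rangle+\delta.
\end{equation}
\item Relative strong monotonicity
\begin{equation}\label{eq2}
\langle G(x)-G(y),x-y\rangle\geq\mu V(x,y)-\delta.
\end{equation}
\item Relative smoothness
\begin{equation}\label{eq3}
\langle G(y)-G(z),x-z\rangle\leq LV(x,z)+LV(z,y)+\delta.
\end{equation}
\end{enumerate}

\begin{definition}[Minty Variational Inequality]
A point $x_*\in X$ solves the variational inequality for $g$ if
\begin{equation}\label{VI}
\langle g(x),x_*-x\rangle\leq0\quad\forall x\in X.
\end{equation}
\end{definition}

We assume that a solution $x_*$ exists. The prox-function $d$ is convex and continuously differentiable on $X$, and
$$
V(y,x)=d(y)-d(x)-\langle\nabla d(x),y-x\rangle .
$$
All minima are taken over $X$. To ensure that they are attained, we assume that $X$ is compact or that $d$ is strongly convex. If $\psi-cd$ is affine for some $c>0$ and $y$ minimizes $\psi$, the optimality condition gives
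\begin{equation}\label{prox}
\psi(u)\geq\psi(y)+cV(u,y)\quad\forall u\in X.
\end{equation}
We write $[a]_+=\max\{a,0\}$.

The closest earlier methods have the form
\begin{equation}\label{MP}
\begin{aligned}
w_k&=\arg\min_u\{\langle G(z_k),u\rangle+L_{k+1}V(u,z_k)\},\\
z_{k+1}&=\arg\min_u\{\langle G(w_k),u\rangle+L_{k+1}V(u,z_k)+\hat\mu V(u,w_k)\},
\end{aligned}
\end{equation}
where $L_{k+1}$ is the first of the numbers $L_k/2,L_k,2L_k,\dots$ for which
\begin{equation}\label{MPtest}
\langle G(z_k)-G(w_k),z_{k+1}-w_k\rangle\leq L_{k+1}\bigl(V(w_k,z_k)+V(z_{k+1},w_k)\bigr)+\delta.
\end{equation}
For $\hat\mu=0$ this is the adaptive version \cite{Inex} of Mirror Prox \cite{Nem}, which is restarted in \cite{Titov}. The choice $\hat\mu=\mu$ comes from \cite{CST}, where $L_k\equiv L$ and $\delta=0$. We quote the resulting estimate for comparison only.

\begin{theorem}[\cite{CST,Ablaev}]\label{thm:known}
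Let $G=g$ satisfy \eqref{eq3} and $\langle g(x)-g(y),x-y\rangle\geq\mu V(x,y)+\mu V(y,x)$ on $X$. Then the method \eqref{MP}--\eqref{MPtest} with $\hat\mu=\mu$ satisfies
$$
V(x_*,z_N)\leq\prod_{k=1}^N\Bigl(1+\frac{\mu}{L_k}\Bigr)^{-1}V(x_*,z_0)+\frac\delta\mu .
$$
\end{theorem}

Our convergence proofs use \eqref{eq1} and \eqref{eq2} only through the next inequality. Thus monotonicity is needed only with respect to the solution.

\begin{lemma}\label{lem:star}
Under \eqref{eq1} and \eqref{eq2},
\begin{equation}\label{star}
\langle G(x),x-x_*\rangle\geq\mu V(x_*,x)-2\delta\quad\forall x\in X.
\end{equation}
\end{lemma}
\begin{proof}
Let $y=x_*+t(x-x_*)$ with $0<t<1$. The vector $x-y$ is a positive multiple of $y-x_*$, so $\langle g(y),x-y\rangle\geq0$ by \eqref{VI}, and $\langle G(y),x-y\rangle\geq-\delta$ by \eqref{eq1}. Now \eqref{eq2}, with $x$ and $y$ interchanged, gives $\langle G(x),x-y\rangle\geq\mu V(y,x)-2\delta$. Let $t\to0$. \qed
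\end{proof}

An ordinary Mirror Prox step decreases $V(x_*,z_k)$ by a multiple of $V(x_*,w_k)$, which can be much smaller than $V(x_*,z_k)$. The term $\mu V(u,w_k)$ in \eqref{MP} serves to overcome this. We instead make two trial steps from the current point $z$, the second with twice the step size of the first. Their endpoints $w$ and $v$ always satisfy
$$
V(u,z)\leq2V(u,w)+V(v,z)
$$
when the constraints are inactive. This inequality, in its general form \eqref{twoscale} below, replaces the triangle inequality.

For $M>0$ we measure the violation of relative smoothness at a pair of points by
$$
\Delta_M(y,z)=\max_{u\in X}\bigl\{\langle G(z)-G(y),u-y\rangle-MV(u,y)-MV(y,z)\bigr\}.
$$
Given $z\in X$, put $h=1/(4M)$ and
\begin{equation}\label{step}
\begin{aligned}
w&=\arg\min_u\{h\langle G(z),u\rangle+V(u,z)\},\\
v&=\arg\min_u\{2h\langle G(z),u\rangle+V(u,z)\},\\
T_M(z)&=\arg\min_u\{h\langle G(w)-G(z)+2G(v),u\rangle+V(u,w)+V(u,z)\},\\
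\sigma_M(z)&=\max\{0,\ \Delta_M(w,z),\ \Delta_M(v,z),\ \Delta_M(T_M(z),z)\}.
\end{aligned}
\end{equation}
The objective defining $T_M(z)$ is the sum of the objectives of Tseng's correction \cite{Tseng00} for $w$ and of the Mirror Prox correction for $v$. Once $G(z)$ is known, one trial \eqref{step} costs three oracle calls and six minimizations of $d$ plus a linear function. By \eqref{eq3}, for $M\geq L$ we have $\Delta_M\leq\delta$ and $\sigma_M\leq\delta$. Adding the usual line search \cite{Nes}, we obtain Algorithm~\ref{alg:TS}.

\begin{algorithm}[ht]
\caption{Two-Scale Mirror Prox ({\tt TSMP})}
\label{alg:TS}
\begin{algorithmic}[1]
\REQUIRE $z_0\in X$, initial guess $L_0>0$, tolerances $\tau,\theta\geq0$.
\FOR{$k=0,1,\dots,N-1$}
\STATE Let $L_{k+1}$ be the first of the numbers $M=L_k/2,\,L_k,\,2L_k,\dots$ for which
$$\sigma_M(z_k)\leq\tau+\theta M.$$
\STATE Set $z_{k+1}=T_{L_{k+1}}(z_k)$.
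\ENDFOR
\ENSURE $z_N$, $L_N$.
\end{algorithmic}
\end{algorithm}

The following lemma is the key fact. Although the step \eqref{step} is explicit and does not contain $\mu$, it contracts the divergence in the same way as an implicit proximal step.

\begin{lemma}\label{lem:step}
Let \eqref{star} hold. Then for every $z\in X$ and every $M>0$,
\begin{equation}\label{key}
(16M+\mu)\,V(x_*,T_M(z))\leq16M\,V(x_*,z)+8\sigma_M(z)+16\delta .
\end{equation}
\end{lemma}
\begin{proof}
Write $z^+=T_M(z)$, $\sigma=\sigma_M(z)$, $D=V(x_*,z)$, $D^+=V(x_*,z^+)$, $t=h\mu$ and $e=h(\sigma+2\delta)$. After multiplication by $h$, the claim reads
\begin{equation}\label{goal}
(4+t)D^+\leq4D+8e.
\end{equation}
Define
\begin{align*}
A(u)&=V(u,z)-V(w,z)+h\langle G(z),u-w\rangle,\\
B(u)&=V(u,z)-V(v,z)+2h\langle G(z),u-v\rangle .
\end{align*}
By \eqref{prox}, $A(u)\geq V(u,w)\geq0$ and $B(u)\geq V(u,v)\geq0$ on $X$. The function $2A(u)-B(u)-V(u,z)$ does not depend on $u$, and its value at $u=v$ is $2A(v)-V(v,z)\geq-V(v,z)$. Hence
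\begin{equation}\label{twoscale}
V(u,z)\leq2A(u)+V(v,z)\quad\forall u\in X.
\end{equation}

The point $z^+$ minimizes $\Phi=\Phi_1+\Phi_2$, where
\begin{align*}
\Phi_1(u)&=V(u,w)+V(w,z)+h\langle G(w)-G(z),u-w\rangle,\\
\Phi_2(u)&=V(u,z)+2h\langle G(v),u-v\rangle\\
&=B(u)+V(v,z)+2h\langle G(v)-G(z),u-v\rangle .
\end{align*}
Since $hM=1/4$, the bounds $\Delta_M(w,z)\leq\sigma$ and $\Delta_M(v,z)\leq\sigma$, together with $V(u,v)\leq B(u)$, give
$$
\Phi_1(u)\geq-h\sigma,\qquad \Phi_2(u)\geq\tfrac12B(u)+\tfrac12V(v,z)-2h\sigma .
$$
We use these at $u=z^+$ and apply \eqref{prox} with $c=2$:
\begin{equation}\label{lower}
\Phi(x_*)\geq2D^++\tfrac12B(z^+)+\tfrac12V(v,z)-3h\sigma .
\end{equation}
On the other hand, by the definition of $A$,
$$
\Phi(u)=2V(u,z)+V(u,w)-A(u)-h\langle G(w),w-u\rangle-2h\langle G(v),v-u\rangle .
$$
Let $q=\min\{t,1\}$. Using \eqref{star} at $w$ and $v$, then $0\leq V(x_*,w)\leq A(x_*)$, and then \eqref{twoscale}, we get
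\begin{align*}
\Phi(x_*)&\leq2D+(1-t)V(x_*,w)-A(x_*)+6h\delta\\
&\leq2D-qA(x_*)+6h\delta\leq\bigl(2-\tfrac q2\bigr)D+\tfrac12V(v,z)+6h\delta .
\end{align*}
Comparison with \eqref{lower} yields
\begin{equation}\label{first}
4D^++B(z^+)\leq(4-q)D+6e .
\end{equation}
If $t\leq1$, we drop $B(z^+)$ and multiply by $1+t/4\leq5/4$. This proves \eqref{goal}.

Let $t>1$. By \eqref{star} at $z^+$ and the bound $\Delta_M(z^+,z)\leq\sigma$,
$$
2tD^+\leq2h\langle G(z),z^+-x_*\rangle+\tfrac12D^++\tfrac12V(z^+,z)+2e .
$$
Here $2h\langle G(z),z^+-x_*\rangle=B(z^+)-B(x_*)+D-V(z^+,z)$, so
$$
\bigl(2t-\tfrac12\bigr)D^+\leq D+B(z^+)+2e .
$$
Adding \eqref{first} with $q=1$, we obtain $(2t+\frac72)D^+\leq4D+8e$, which implies \eqref{goal}. \qed
\end{proof}

We record three properties of Algorithm~\ref{alg:TS}. First, let $U(z)=[V(x_*,z)-8(\tau+2\delta)/\mu]_+$. Then \eqref{key} and the acceptance test give
\begin{equation}\label{rec}
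U(z_{k+1})\leq\Bigl(1+\frac{\mu}{16L_{k+1}}\Bigr)^{-1}\Bigl(U(z_k)+\frac\theta2\Bigr).
\end{equation}
Second, if every $M\geq\bar M$ passes the test, then
\begin{equation}\label{search}
L_{k+1}\leq\max\{L_k/2,\ 2\bar M\}.
\end{equation}
Third, iteration $k$ makes $2+\log_2(L_{k+1}/L_k)$ trials, so $N$ iterations make $2N+\log_2(L_N/L_0)$ trials. We also use the following consequence of $\ln(1+a)\geq a/(1+a)$:
\begin{equation}\label{exp}
\Bigl(1+\frac{\mu}{32\bar M}\Bigr)^{-1}\leq\exp\Bigl(-\frac{\mu}{33\bar M}\Bigr)\quad\text{for }\bar M\geq\mu .
\end{equation}

\begin{theorem}[Unknown $\mu$ and $L$]\label{thm:main}
Let \eqref{eq1}--\eqref{eq3} hold. Run Algorithm~\ref{alg:TS} with $\tau=\delta$, $\theta=0$ and any $z_0\in X$, $L_0>0$. Then $L_k\leq\max\{2L,2^{-k}L_0\}$, and for every $N$
\begin{equation}\label{mainbound}
V(x_*,z_N)\leq\prod_{k=1}^N\Bigl(1+\frac{\mu}{16L_k}\Bigr)^{-1}V(x_*,z_0)+\frac{24\delta}{\mu}.
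\end{equation}
In particular, simultaneously for all $0<\varepsilon\leq V(x_*,z_0)$,
$$
V(x_*,z_N)\leq\varepsilon+\frac{24\delta}{\mu}\quad\text{whenever}\quad
N\geq\frac{33L}{\mu}\ln\frac{V(x_*,z_0)}{\varepsilon}+\Bigl[\log_2\frac{L_0}{L}\Bigr]_+ .
$$
The first $N$ iterations use at most $6N+4+3[\log_2(L/L_0)]_+$ oracle calls.
\end{theorem}
\begin{proof}
Every $M\geq L$ passes the test, so the bound on $L_k$ follows from \eqref{search}. Iterating \eqref{rec} gives \eqref{mainbound}. At most $[\log_2(L_0/L)]_+$ indices $k\geq1$ have $L_k>2L$. For all other indices the factor in \eqref{mainbound} is bounded by \eqref{exp} with $\bar M=L$. Finally, the number of calls is $1+3(2N+\log_2(L_N/L_0))$. \qed
\end{proof}

For $\delta=0$ the method thus needs no constant of the problem at all. It does not certify its own accuracy, but any lower bound on $\mu$ and upper bound on $V(x_*,z_0)$ turn \eqref{mainbound} into a stopping rule without changing the iterates.

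We now remove the knowledge of $\delta$. As in \cite{STMA,Ablaev}, let a bound $R_0^2\geq V(x_*,x_0)$ be given, and put $\varepsilon_j=2^{-j}R_0^2$. Fix weights with
\begin{equation}\label{weights}
a_j>0,\qquad a_{j+1}\geq a_j/2,\qquad\sum_{j\geq1}a_j\leq1 .
\end{equation}
Algorithm~\ref{alg:R} doubles its budget from round to round. Such a search over restart schedules is a standard device, cf.\ \cite{RA}. What Lemma~\ref{lem:step} adds is that stage $j$ cannot spoil the accuracy by more than $\varepsilon_j/2$ above the level $16\delta/\mu$, even if it is too short or its target is unattainable.

\begin{algorithm}[ht]
\caption{Restarted Two-Scale Mirror Prox ({\tt Restarted TSMP})}
\label{alg:R}
\begin{algorithmic}[1]
\REQUIRE $x_0\in X$, $R_0>0$, initial guess $L_0>0$, weights \eqref{weights}.
\FOR{$p=1,2,\dots$}
\STATE Set $y_0=x_0$, $M_0=L_0$.
\FOR{$j=1,\dots,2^p$}
\STATE Let $(y_j,M_j)$ be the output of $n_j=\lceil2^pa_j\rceil$ iterations of {\tt TSMP} started from $(y_{j-1},M_{j-1})$ with $\tau=0$ and $\theta=\varepsilon_j/n_j$.
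\ENDFOR
\STATE Set $x_p=y_{2^p}$.
\ENDFOR
\ENSURE $x_1,x_2,\dots$
\end{algorithmic}
\end{algorithm}

For $\eta>0$ let $\ell(\eta)$ be the smallest $L'\geq\max\{\mu,L_0\}$ such that \eqref{eq3} holds with $(L',\eta)$ in place of $(L,\delta)$, and let $\ell(\eta)=\infty$ if there is none. If $\ell$ is finite somewhere, every line search in Algorithm~\ref{alg:R} terminates, because $\theta>0$.

\begin{lemma}\label{lem:round}
Let \eqref{star} hold and let $\ell$ be finite somewhere. If $m\geq0$ and
\begin{equation}\label{budget}
2^pa_j\geq\frac{48}{\mu}\,\ell\Bigl(\frac{\mu\varepsilon_j}{48}\Bigr),\qquad j=1,\dots,m,
\end{equation}
then $V(x_*,x_p)\leq\frac32\varepsilon_m+16\delta/\mu$.
\end{lemma}
\begin{proof}
Summing \eqref{budget} and using $\ell\geq\mu$, we see that $m\leq2^p$. For $j\leq m$ put $\bar M_j=\mu n_j/48$, so that $\bar M_j\geq\ell(\mu\varepsilon_j/48)\geq\max\{\mu,L_0\}$. Every $M\geq\bar M_j$ passes the test in stage $j$, since
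$$
\sigma_M(z)\leq\frac{\mu\varepsilon_j}{48}=\frac{\varepsilon_j}{n_j}\bar M_j\leq\theta M .
$$
We have $M_0\leq\bar M_1$, and $\bar M_{j-1}\leq2\bar M_j$ by \eqref{weights}. By induction and \eqref{search}, each stage $j\leq m$ starts with $M_{j-1}\leq4\bar M_j$, and all constants accepted in it are at most $2\bar M_j$.

Let $U_j=[V(x_*,y_j)-16\delta/\mu]_+$. For $j\leq m$, \eqref{rec} and \eqref{exp} give
$$
U_j\leq\exp\bigl(-\tfrac{48}{33}\bigr)U_{j-1}+\frac{\varepsilon_j}{2}\leq\frac{U_{j-1}}{4}+\frac{\varepsilon_j}{2}.
$$
Since $U_0\leq\varepsilon_0$, it follows that $U_m\leq\varepsilon_m$. For $j>m$, \eqref{rec} still gives $U_j\leq U_{j-1}+\varepsilon_j/2$. Hence $U_{2^p}\leq\frac32\varepsilon_m$. \qed
\end{proof}

\begin{theorem}[Unknown $\mu$, $L$ and $\delta$]\label{thm:restart}
Let $0<\varepsilon\leq R_0^2$ and $J=\lceil\log_2(2R_0^2/\varepsilon)\rceil$. Run Algorithm~\ref{alg:R} with
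\begin{equation}\label{choice}
a_j=\frac13\left(\frac{J+2}{(J+j+2)^2}+\frac{1}{(j+3)\ln^2(j+3)}+\frac{1}{(|J-j|+3)^2}\right).
\end{equation}
In each of the following cases, $x_p$ is produced after fewer than $2^{p+2}$ iterations of {\tt TSMP} in total.
\begin{enumerate}
\item If \eqref{eq1}--\eqref{eq3} hold and $L_0\leq L$, then
$$
V(x_*,x_p)\leq\varepsilon+\frac{160\delta}{\mu}\quad\text{whenever}\quad2^p\geq\frac{768L}{\mu}\,J .
$$
The number of oracle calls is at most $36\cdot2^p+3p\log_2(K/L_0)$, where $K=\max\{L,\delta/R_0^2\}$.
\item Under the same assumptions, for every integer $I\geq1$,
$$
V(x_*,x_p)\leq\frac{2R_0^2}{2^{I}}+\frac{160\delta}{\mu}\quad\text{whenever}\quad2^p\geq\frac{144L}{\mu}(I+3)\ln^2(I+3).
$$
\item Let $G=g$ satisfy \eqref{eq2} with $\delta=0$, and let $d$ be $1$-strongly convex. Instead of \eqref{eq3}, let $\|g(x)-g(y)\|_*\leq H\|x-y\|^\nu$ on $X$ for some $\nu\in[0,1)$. Then $V(x_*,x_p)\leq\varepsilon$ whenever
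$$
2^p\geq C_\nu\Bigl(\frac H\mu\Bigr)^{\frac{2}{1+\nu}}\varepsilon^{-\frac{1-\nu}{1+\nu}}+768J\max\Bigl\{1,\frac{L_0}{\mu}\Bigr\},
$$
where $C_\nu$ depends only on $\nu$.
\end{enumerate}
\end{theorem}
\begin{proof}
By comparison with integrals, the three sequences in \eqref{choice} have sums at most $1$, $1/\ln3$ and $\frac19+\frac23$. In each of them, every term is at least half of the preceding one. Thus \eqref{weights} holds. Round $i$ has at most $\sum_{j\leq2^i}(2^ia_j+1)\leq2^{i+1}$ iterations, which gives the total count.

\emph{Items 1 and 2.} Suppose that $2^pa_j\geq48L/\mu$ for all $j\leq I$. Let $m$ be the largest index in $\{1,\dots,I\}$ with $\varepsilon_m\geq48\delta/\mu$, and let $m=0$ if there is none. Then $\ell(\mu\varepsilon_j/48)\leq L$ for $1\leq j\leq m$, so \eqref{budget} holds. Either $m=I$ or $\varepsilon_m<96\delta/\mu$. In both cases Lemma~\ref{lem:round} gives
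$$
V(x_*,x_p)\leq\tfrac32\varepsilon_I+160\delta/\mu .
$$
The first term of \eqref{choice} shows that $a_j\geq1/(16J)$ for $j\leq J$. Since $\varepsilon_J\leq\varepsilon/2$, the choice $I=J$ gives the accuracy in item~1. The second term of \eqref{choice} gives item~2.

In round $i$ we have $n_j\leq2^i$ and $\varepsilon_j\geq2^{-2^i}R_0^2$, so every $M\geq2^{i+2^i}K$ passes all tests. By \eqref{search}, the number of trials in this round is at most
$$
2^{i+2}+1+i+2^i+\log_2(K/L_0)\leq6\cdot2^i+\log_2(K/L_0).
$$
Summing over $i\leq p$, with three calls per trial and one call at $x_0$, gives the stated number of calls.

\emph{Item 3.} Let $\gamma=\frac{1-\nu}{1+\nu}$. By \cite[Lemma 1]{GMP}, for $b,c\geq0$ and $\eta>0$,
$$
Hb^\nu c\leq\tfrac12\eta^{-\gamma}H^{1+\gamma}(b^2+c^2)+\tfrac\eta2 .
$$
Since $V(x,y)\geq\frac12\|x-y\|^2$, this gives $\ell(\eta)\leq\max\{\mu,L_0,\eta^{-\gamma}H^{1+\gamma}\}$. For $j\leq J$ we have $1/a_j\leq16J$, $1/a_j\leq3(J-j+3)^2$ and $\varepsilon_j\geq2^{J-j}\varepsilon/4$. Hence \eqref{budget} holds with $m=J$ if we take
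$$
C_\nu=3\cdot4^\gamma\cdot48^{1+\gamma}\max_{i\geq0}\,(i+3)^22^{-\gamma i}.
$$
It remains to apply Lemma~\ref{lem:round} with $\delta=0$. \qed
\end{proof}

If $L_0>L$, items 1 and 2 hold with $L_0$ in place of $L$. By item~2, an accuracy which was not prescribed in advance costs an additional squared double logarithm. We do not know whether this loss can be avoided when $\mu$, $L$ and $\delta$ are all unknown. Item~3 may be compared with the restarted universal method of \cite[Corollary 3]{GMP}. That method measures strong monotonicity in the norm, needs $\mu$, and has the extra factor $\Omega\log_2(2R_0^2/\varepsilon)$ in the main term.

The absolute constants above are larger than those of Theorem~\ref{thm:known}. With $\mu$ and $L$ known, that theorem corresponds to about $\frac{2L}{\mu}\ln\frac{V(x_*,z_0)}{\varepsilon}$ oracle calls. We next show that this leading constant can be approached without knowing $\mu$ and $L$, at the price of an error term which depends on $L_0$. The update in Algorithm~\ref{alg:S} is not new: it is the forward-reflected-backward step \cite{MT}, whose Bregman versions are studied in \cite{KLL,HZ}. Our contribution is its linear rate under \eqref{eq1}--\eqref{eq3} with coefficients independent of $\mu$.

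\begin{algorithm}[ht]
\caption{Adaptive forward-reflected method}
\label{alg:S}
\begin{algorithmic}[1]
\REQUIRE $z_0\in X$, initial guess $L_0>0$, $\delta\geq0$, $s\in(0,\frac12]$.
\STATE Set $z_{-1}=z_0$ and $\alpha=(1-s)/2$. Write $h_k=\alpha/L_k$ and $G_k=G(z_k)$.
\FOR{$k=0,1,\dots,N-1$}
\STATE Let $L_{k+1}$ be the first of the numbers $L_k,(1+s)L_k,(1+s)^2L_k,\dots$ for which
$$z_{k+1}=\arg\min_u\{\langle h_{k+1}G_k+h_k(G_k-G_{k-1}),u\rangle+V(u,z_k)\}$$
satisfies $\Delta_{L_{k+1}}(z_{k+1},z_k)\leq\delta$.
\ENDFOR
\ENSURE $z_N$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Leading constant]\label{thm:single}
Let \eqref{eq1}--\eqref{eq3} hold, $L_0\leq L$ and $0<\varepsilon\leq V(x_*,z_0)$. Then Algorithm~\ref{alg:S} satisfies
$$
V(x_*,z_N)\leq\varepsilon+\frac{6\delta}{\mu}+\frac{3\delta}{sL_0}
$$
whenever
$$
N\geq1+\Bigl(\frac{1+s}{1-s}\cdot\frac{2L}{\mu}+\frac1s\Bigr)\ln\frac{2V(x_*,z_0)}{\varepsilon}.
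$$
It uses at most $N+2+\log_{1+s}(L/L_0)$ oracle calls. If $L_0=L$, the test can be omitted, and $\delta$ is not needed.
\end{theorem}
\begin{proof}
The test holds when $L_{k+1}\geq L$. Thus $L_k\leq(1+s)L$, and the last two claims follow. The steps $h_k$ do not increase. Let $D_k=V(z_k,z_{k-1})$ and
$$
\Psi_k(u)=V(u,z_k)+h_k\langle G_k-G_{k-1},u-z_k\rangle+\alpha D_k+h_k\delta .
$$
The test gives $\Psi_k(u)\geq(1-\alpha)V(u,z_k)$, and this is also true for $k=0$. Since $z_{k+1}$ minimizes $\Psi_k(u)+h_{k+1}\langle G_k,u\rangle$, \eqref{prox} yields
\begin{equation}\label{P}
\Psi_k(u)+h_{k+1}\langle G_k,u-z_{k+1}\rangle\geq V(u,z_{k+1})+(1-\alpha)D_{k+1}.
\end{equation}
Put $\psi_k=\Psi_k(x_*)$ and
$$
P_k=h_k\bigl(\langle G_k,z_k-x_*\rangle+2\delta\bigr)+sD_k .
$$
By \eqref{star}, the first summand of $P_k$ is at least $\mu h_kV(x_*,z_k)\geq0$. Since $\alpha+s=1-\alpha$,
\begin{multline}\label{ident}
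\psi_{k+1}+P_{k+1}=V(x_*,z_{k+1})+(1-\alpha)D_{k+1}\\
+h_{k+1}\langle G_k,z_{k+1}-x_*\rangle+3h_{k+1}\delta .
\end{multline}
We estimate this quantity in two ways. Taking $u=x_*$ in \eqref{P} gives
\begin{equation}\label{estA}
\psi_{k+1}+P_{k+1}\leq\psi_k+3h_{k+1}\delta .
\end{equation}
Taking $u=z_k$ gives $(1-\alpha)D_{k+1}+h_{k+1}\langle G_k,z_{k+1}-z_k\rangle\leq\alpha D_k+h_k\delta$. We substitute this into \eqref{ident} and use $h_{k+1}\leq h_k$, $\alpha\leq\frac12$ and $2s\leq1$:
\begin{equation}\label{estB}
\psi_{k+1}+P_{k+1}\leq\frac{P_{k+1}}{\mu h_{k+1}}+\frac{P_k}{2s}+2h_k\delta .
\end{equation}

Define
$$
q_k=\Bigl(\frac{1}{\mu h_k}+\frac{1}{2s}\Bigr)^{-1},\quad c_k=\frac{q_k}{2s},\quad W_k=\psi_k+c_kP_k,\quad F=\frac{3\delta}{\mu}+\frac{5h_0\delta}{2s}.
$$
Then $q_k/(\mu h_k)=1-c_k$ and $0<c_{k+1}\leq c_k<1$. Adding $q_{k+1}$ times \eqref{estB} to \eqref{estA}, we get
$$
W_{k+1}+q_{k+1}(\psi_{k+1}+P_{k+1})\leq W_k+3h_{k+1}\delta+2q_{k+1}h_k\delta\leq W_k+q_{k+1}F .
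$$
Hence $(1+q_{k+1})(W_{k+1}-F)\leq W_k-F$. By \eqref{estA}, $W_1\leq V(x_*,z_0)+4h_0\delta\leq V(x_*,z_0)+F$. Therefore
$$
V(x_*,z_N)\leq2W_N\leq2V(x_*,z_0)\prod_{k=2}^N(1+q_k)^{-1}+2F .
$$
It remains to note that $h_0\leq1/(2L_0)$ and
$$
\frac{1}{\ln(1+q_k)}\leq1+\frac1{q_k}\leq\frac{1+s}{1-s}\cdot\frac{2L}{\mu}+\frac1s .
$$
\qed
\end{proof}

We turn to optimality. Already for $\delta=0$ and Euclidean saddle point problems of large dimension, deterministic first-order methods need a number of oracle calls of order $\frac L\mu\ln\frac1\varepsilon$, even if they know $\mu$ and $L$ \cite{ZHZ}. The order of the error term in Theorems~\ref{thm:main} and~\ref{thm:restart} cannot be improved either.

\begin{proposition}
Let $\delta>0$ and $L\geq\mu>0$. There are two problems satisfying \eqref{eq1}--\eqref{eq3}, with the same $X$, $d$ and $G$, such that every $x\in X$ has $V(x_*,x)\geq\delta/(4\mu)$ for at least one of them.
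\end{proposition}
\begin{proof}
Take $r=\sqrt{\delta/(2\mu)}$, $X=[-r,r]$, $d(x)=x^2/2$, $G\equiv0$ and $g(x)=\mu(x\mp r)$. Then $g(y)(x-y)\leq\mu(r^2-y^2)\leq\delta$ and $\mu V(x,y)\leq2\mu r^2=\delta$, so \eqref{eq1}--\eqref{eq3} hold. The solutions are $\pm r$, and one of them is at distance at least $r$ from $x$. \qed
\end{proof}

Finally, Theorem~\ref{thm:main} cannot be obtained by a better analysis of the usual adaptive Mirror Prox, even if its test is tightened by a fixed factor.

\begin{proposition}
Fix $\beta\in(0,1]$. Consider the method \eqref{MP} with $\hat\mu=0$, $\delta=0$, $L_0=1$, and with the right-hand side of \eqref{MPtest} multiplied by $\beta$. For every $N\geq4$ there are a two-dimensional problem satisfying \eqref{eq1}--\eqref{eq3} with $L/\mu\leq2/\sqrt\beta$ and a point $z_0$ with $V(x_*,z_0)>0$ such that
$$
V(x_*,z_k)\geq\frac{V(x_*,z_0)}{16},\qquad V(x_*,w_k)\geq\frac{V(x_*,z_0)}{16N}\qquad\forall k<N .
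$$
\end{proposition}
\begin{proof}
Let $a=1-\frac1N$, $b=\frac34\sqrt{\beta/(2-\beta)}$, $c=\frac1{8N}$, $\lambda=1-a+a^2$ and $\rho=1-b+b^2$. Choose $r\geq1$ with $\frac{7}{32}\beta b^2r^2\rho^{2N}\geq1$. Let $\varphi(\xi)=\xi^2/2$ for $\xi\leq0$ and $\varphi(\xi)=c\xi^2/(2r^2)$ for $\xi\geq0$. On $X=[-1,r^2]\times[-2r,2r]$ put
$$
d(\xi,\eta)=\varphi(\xi)+\eta^2/2,\qquad G(\xi,\eta)=g(\xi,\eta)=\bigl(a(\varphi'(\xi)-c),\ b\eta\bigr).
$$
The solution is $x_*=(r^2,0)$. We have $b\leq a\leq1$, and the identity $\langle\nabla d(y)-\nabla d(z),x-z\rangle=V(x,z)+V(z,y)-V(x,y)$ holds in each coordinate. Thus \eqref{eq1}--\eqref{eq3} hold with $\mu=b$ and $L=1$.

Let $z_0=(c-1,r)$. We show by induction that $L_k=1$ and $z_k=(c-\lambda^k,r\rho^k)$ for $k\leq N$. Note that $1\geq\lambda^k\geq(1-1/N)^N\geq1/4$. A trial with the constant $M$ and the points $w,z^+$ is accepted exactly when
$$
\tfrac1M\langle G(z_k)-G(w),z^+-w\rangle-\beta\bigl(V(w,z_k)+V(z^+,w)\bigr)\leq0 .
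$$
The left-hand side is a sum over the two coordinates. Let $M\in\{\frac12,1\}$ and $t=b/M\leq\frac32$. The second coordinates of $w$ and $z^+$ are $(1-t)r\rho^k$ and $(1-t+t^2)r\rho^k$, and they contribute
$$
\tfrac12t^2\bigl((2-\beta)t^2-\beta\bigr)r^2\rho^{2k}.
$$
This is positive for $M=\frac12$. By the choice of $r$, it is at most $-1$ for $M=1$.

Let $V_\varphi$ be the divergence of $\varphi$, and let $\xi_k=c-\lambda^k$. For $M=\frac12$, the first coordinate of $w$ minimizes a function with derivative $\varphi'(\xi)-c-(2a-1)\lambda^k<0$, so it equals $r^2$. The first coordinate of $z^+$ is then $\xi_k$. The contribution is $(2a-\beta)(V_\varphi(r^2,\xi_k)+V_\varphi(\xi_k,r^2))>0$, and the trial is rejected. For $M=1$, the first coordinates of $w$ and $z^+$ are $c-\lambda^k/N<0$ and $\xi_{k+1}<0$. They contribute at most $a^4\lambda^{2k}\leq1$, so the trial is accepted. This completes the induction.

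For $\xi\leq0$ we have $V_\varphi(r^2,\xi)=cr^2/2+\xi^2/2+r^2|\xi|$. In particular, $V(x_*,z_0)\leq2r^2$. The first coordinates of $z_k$ and $w_k$ are at most $-\frac18$ and $-\frac1{8N}$, respectively, and both inequalities follow. \qed
\end{proof}

\begin{thebibliography}{99}

\bibitem{Ablaev}
Ablaev, S.S., Titov, A.A., Alkousa, M.S., Stonyakin, F.S., Gasnikov, A.V.: Some adaptive first-order methods for variational inequalities with relatively strongly monotone operators and generalized smoothness. arXiv:2207.09544 (2022)

\bibitem{CST}
Cohen, M.B., Sidford, A., Tian, K.: Relative Lipschitzness in extragradient methods and a direct recipe for acceleration. In: ITCS 2021. arXiv:2011.06572

\bibitem{KLL}
Kotsalis, G., Lan, G., Li, T.: Simple and optimal methods for stochastic variational inequalities, I: operator extrapolation. SIAM J. Optim. \textbf{32}(3), 2041--2073 (2022)

\bibitem{MT}
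Malitsky, Y., Tam, M.K.: A forward-backward splitting method for monotone inclusions without cocoercivity. SIAM J. Optim. \textbf{30}(2), 1451--1472 (2020)

\bibitem{Nem}
Nemirovski, A.: Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. SIAM J. Optim. \textbf{15}(1), 229--251 (2004)

\bibitem{Nes}
Nesterov, Y.: Universal gradient methods for convex optimization problems. Math. Program. \textbf{152}, 381--404 (2015)

\bibitem{RA}
Roulet, V., d'Aspremont, A.: Sharpness, restart, and acceleration. SIAM J. Optim. \textbf{30}(1), 262--289 (2020)

\bibitem{Shehu}
Shehu, Y.: A parameter-free adaptive reflected gradient method for monotone variational inequalities. arXiv:2609.18355 (2026)

\bibitem{GMP}
Stonyakin, F., Gasnikov, A., Dvurechensky, P., Alkousa, M., Titov, A.: Generalized Mirror Prox for monotone variational inequalities: universality and inexact oracle. arXiv:1806.05140

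\bibitem{STMA}
Stonyakin, F.S., Titov, A.A., Makarenko, D.V., Alkousa, M.S.: Some methods for relatively strongly monotone variational inequalities. arXiv:2109.03314 (2021)

\bibitem{Inex}
Stonyakin, F., Tyurin, A., Gasnikov, A., et al.: Inexact relative smoothness and strong convexity for optimization and variational inequalities by inexact model. arXiv:2001.09013 (2020)

\bibitem{TU}
Tam, M.K., Uteda, D.J.: Bregman-golden ratio algorithms for variational inequalities. J. Optim. Theory Appl. (2023). doi:10.1007/s10957-023-02320-2

\bibitem{Titov}
Titov, A.A.: Algorithm for solving variational inequalities with relatively strongly monotone operators. arXiv:2106.01442 (2021)

\bibitem{Tseng95}
Tseng, P.: On linear convergence of iterative methods for the variational inequality problem. J. Comput. Appl. Math. \textbf{60}, 237--252 (1995)

\bibitem{Tseng00}
Tseng, P.: A modified forward-backward splitting method for maximal monotone mappings. SIAM J. Control Optim. \textbf{38}(2), 431--446 (2000)

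\bibitem{VB}
Vyas, A., Bullins, B.: Mirror-free proximal methods. arXiv:2603.20918 (2026)

\bibitem{HZ}
Zhang, H.: Extragradient and extrapolation methods with generalized Bregman distances for saddle point problems. arXiv:2101.09916 (2021)

\bibitem{ZHZ}
Zhang, J., Hong, M., Zhang, S.: On lower iteration complexity bounds for the convex concave saddle point problems. Math. Program. \textbf{194}, 901--935 (2022)

\end{thebibliography}

\end{document}
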